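# Causal Inference when the Realized and the Average Effect of Treating More Units Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of extending treatment to $K$ more intervention units after a completely randomized bipartite experiment. This $+K$ effect, introduced by Papadogeorgou, Song, Imbens and Mealli, depends on the realized assignment. Its expectation is a contrast of two stochastic interventions, and one weighting estimator serves for both. We show that, for bounded but otherwise unrestricted potential outcomes, the two estimands have different minimax rates, and either can be the easier one. We determine the rate for the expectation as a function of the bipartite graph. We determine the rate for the $+K$ effect on well-mixed graphs, and for the $+1$ effect on all graphs without large complete bipartite subgraphs. The latter requires new weights that use the treatments of unconnected units. On well-mixed graphs, the $+1$ effect is easier than its expectation when outcome units far outnumber intervention units, and harder in the opposite case. On dense random graphs with $N$ units of each kind, the effect of treating $\sqrt N$ more units is estimable with mean squared error $O(\log N/N)$, although its expectation has no uniformly consistent estimator.

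## 1 Introduction

Under interference, the effect of expanding a program depends on who is already in it. This is a concern in bipartite settings, where treatments are applied to one population and outcomes are measured on another (Zigler and Papadogeorgou, 2021). The two populations can differ greatly in size.

**Air pollution epidemiology:** A regulator may consider scrubbers at further power plants. The study of Zigler et al. (2025) has 472 plants and 25,553 ZIP codes.

**Transportation:** A planner may consider completing further rail lines. The application in Papadogeorgou et al. (2025) has 150 lines and 237 prefectures.

Papadogeorgou et al. (2025) formalize such questions in two ways. The *$+K$ effect* keeps the realized assignment and treats $K$ randomly chosen controls. The *stochastic effect* compares two fresh randomizations, one of which treats $K$ more units. The second is the expectation of the first, and their weighting estimators coincide. For the $+K$ effect those authors prove unbiasedness. Their application pairs the $+1$ effect with a stochastic effect meant to mimic it, and reports a standard error only for the latter.

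We ask whether the two estimands are equally hard to estimate. One might expect the $+K$ effect to be harder, since it concerns particular assignments that were not run. This need not be so.

Suppose there are $N$ intervention units and $M$ outcome units, each outcome unit has $d$ connections, and the graph is well mixed in a sense that covers sparse random graphs. We prove that the minimax mean squared errors have the following orders.

| | $+K$ effect | Stochastic effect |
|---|---|---|
| $K=1$ (risk multiplied by $N^2$) | $d/N+d^2/M$ | $d^2/N$ |
| $K$ of order $N/\sqrt d$ | $1/N+1/M$ | $d/N$ |

In the first row, for large $d$, the ratio of the population sizes decides which estimand is easier. In the second, the $+K$ effect has a parametric rate that does not involve $d$. On dense random graphs the gap becomes one between consistency and inconsistency. These statements follow from finite-sample bounds for general graphs, and none uses an exposure mapping.

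### 1.1 Related work on marginal effects and minimax estimation under interference

Contrasts of randomization policies go back to Hudgens and Halloran (2008), and Hu et al. (2022) study their infinitesimal version. Karwa et al. (2026) bound the variance of Horvitz–Thompson estimators of policy-averaged effects. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for network experiments, with estimands that do not depend on the realized assignment.

The closest rates come from restricted outcome models. Li and Wager (2022) estimate an average indirect effect with squared error of order $d/N$, assuming a low-rank graphon and outcomes that are smooth in the fraction of treated neighbors. Lu et al. (2024) consider fixed graphs and additive outcomes. They obtain variance of order $d^2/N$ for the usual estimator and reduce it by eigenvector adjustment. We show that without an outcome model no estimator improves on $d^2/N$ for the average effect, whereas $d/N$ can still be attained for the realized effect. Correcting weights with the treatments of unconnected units is an idea from these two papers.

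Assignment-dependent estimands appear in Sävje et al. (2021), Sekhon and Shem-Tov (2021) and Choi (2024). Sekhon and Shem-Tov show that, without interference, the choice of such an estimand changes the asymptotic variance. To our knowledge, minimax rates for the $+K$ effect, and their separation from those of its expectation, are new.

## 2 Setup

### 2.1 Populations, potential outcomes and design

Let $\mathcal N=\{1,\dots,N\}$ be the intervention units, and index outcome units by $m=1,\dots,M$. The known graph has an $N\times M$ binary adjacency matrix $A$ with columns $A_m$. The intervention set of $m$ is $\mathcal N_m=\{n:A_{nm}=1\}$. It has size $N_m\ge1$, and $d=\max_mN_m$.

**Assumption 1 (Potential outcomes).** Each $Y_m(w)$ lies in $[-1,1]$ and depends on $w\in\{0,1\}^N$ only through $w_{\mathcal N_m}$.

The assignment $W$ is uniform among vectors with $N^t$ treated and $N^c=N-N^t$ control units. We observe $W$ and $Y_m=Y_m(W)$ for all $m$.

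**Assumption 2 (Design and size of the expansion).** For a constant $\eta\in(0,1/2]$,
$$\min(N^t,N^c)\ge\eta N,\qquad d\le \eta N/4,\qquad 1\le K\le\min\big(N^c/2,\ N/\sqrt d\big).$$

The last condition says that the expansion shifts the number treated in an intervention set by a bounded number of standard deviations. Both assumptions hold throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\eta$, and $\asymp$ means equality up to such constants.

### 2.2 Summaries of the bipartite graph

**Definition 1 (Three measures of overlap).** A *completion* of $A$ is a real $N\times M$ matrix $a$ with $a_{nm}=1$ whenever $A_{nm}=1$. Define
$$\psi=\max_{\nu}\frac1M\sum_m\sqrt{N_m\,\nu(\mathcal N_m)},\qquad 
\sigma=\max_{\|x\|=1,\ \sum_nx_n=0}\frac1M\sum_m|A_m\cdot x|,\qquad
\theta=\min_a\max_{\|x\|=1}\frac1M\sum_m|a_m\cdot x|,$$
where $\nu$ ranges over probability distributions on $\mathcal N$ and $a$ over completions.

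Minimizing a norm over completions follows Lovász (1979) and, for bipartite graphs, Haemers (2001). We show in the supplement that
$$\frac cM\sum_m\sqrt{N_m/N}\ \le\ \theta\ \le\ \tfrac87\sigma\ \le\ \tfrac87\psi. \tag{1}$$
Let $\lambda$ be the maximum of $\|A^\top x\|$ over unit vectors with $\sum_nx_n=0$, so that $\sigma\le\lambda/\sqrt M$. When degrees are constant on each side, $\lambda$ is the second singular value of $A$.

**Definition 2 (Shared connections).** For an integer $s\ge1$, let
$$r_s=\max_{S\subset\mathcal N,\ |S|\le2s+2}\#\{m:|\mathcal N_m\cap S|\ge s\}.$$

Always $r_{d+1}=0$. If no $s$ intervention units are all connected to the same $s$ outcome units, then $r_s\le(s-1)\binom{2s+2}{s}$.

**Definition 3 (Well-mixed graph).** The graph is *$\kappa$-well mixed* if:

1. $N_m=d$ for all $m$, and each intervention unit has at most $\kappa Md/N$ connections;
2. $\sigma^2\le\kappa(d/N+d/M)$;
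3. $r_s\le\kappa$ for some $s\le\kappa$.

**Special Case 1 (Polynomial graph).** Let $q\ge4/\eta$ be prime and $\mathcal N=\mathbb F_q^2$. Take as intervention sets the graphs of all polynomials of degree at most two. Then $N=q^2$, $d=q$ and $M=q^3$. The entries of $AA^\top$ are $q^2$ on the diagonal, $0$ for distinct points with the same first coordinate, and $q$ otherwise. Hence $\lambda^2\le q^2$ and $\sigma^2\le d/N$. Three points lie on at most one such graph, so $r_3\le56$. This graph is $56$-well mixed.

## 3 Estimands

Set $W^0=W$, and obtain $W^k$ from $W^{k-1}$ by treating one uniformly chosen control unit. Then $W^k$ is completely randomized with $N^t+k$ treated units. With $\overline Y(w)=M^{-1}\sum_mY_m(w)$, the two estimands are
$$\tau^{+K}=\mathbb E\big[\overline Y(W^K)\mid W\big]-\overline Y(W),\qquad
\tau^K_{\rm stoch}=\mathbb E\,\overline Y(W^K)-\mathbb E\,\overline Y(W)=\mathbb E\,\tau^{+K}.$$
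The first describes expanding the program now in place. The second contrasts two implementable completely randomized policies, in the terminology of Papadogeorgou et al. (2025).

## 4 Estimation

### 4.1 Additional notation

Let $\pi_m^k$ be the law of $W^k_{\mathcal N_m}$, which has full support for $k\le K$. The weighting estimator of Papadogeorgou et al. (2025) for either estimand is
$$\widehat\tau=\frac1M\sum_m\{\rho_m(W)-1\}Y_m,\qquad \rho_m(w)=\frac{\pi^K_m(w_{\mathcal N_m})}{\pi^0_m(w_{\mathcal N_m})}.$$
(For $K\ge2$, their formula for $\rho_m$ equals this ratio when the controls in its binomial coefficient are counted before the expansion.)

The minimax risks are
$$R^{+K}=\inf_{\widetilde\tau}\sup_Y\mathbb E(\widetilde\tau-\tau^{+K})^2,\qquad 
R^K_{\rm stoch}=\inf_{\widetilde\tau}\sup_Y\mathbb E(\widetilde\tau-\tau^K_{\rm stoch})^2.$$
The infimum is over all estimators, including biased and nonlinear ones. The supremum is over Assumption 1, with the graph fixed. Finally, put
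$$\chi_K^2=\frac1{M^2}\sum_m\min(1,KN_m/N)^2.$$

### 4.2 Estimation of the stochastic effect

**Theorem 1 (Minimax risk of the stochastic effect).** *For every graph, $R^K_{\rm stoch}\asymp K^2\psi^2/N^2$, and $\widehat\tau$ attains this order.*

The difficulty comes from effect modification. The treatment of unit $n$ can change how all its connected outcomes respond to the treatments of other units. The stochastic effect averages over both treatments of $n$, and we see only one. When degrees are constant on each side, $\psi^2=d^2/N$ however the edges are arranged.

### 4.3 Estimation of the $+K$ effect

When $K$ is small relative to $N$, the $+K$ effect holds most treatments at their realized values, and this difficulty can largely disappear.

**Theorem 2 (Error of the weighting estimator).** *For every graph and every $s\ge1$,*
$$c\Big(\frac{K^2\sigma^2}{N^2}+\chi_K^2\Big)\le\sup_Y\mathbb E(\widehat\tau-\tau^{+K})^2\le C\Big(s\,\frac{K^2\sigma^2}{N^2}+r_s\chi_K^2\Big).$$
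*The supremum is also at most $CK\lambda^2/(NM)$.*

The quantity $\psi$ has been replaced by $\sigma$, at the price of a new term $\chi_K^2$. This term reflects outcomes that change whenever one more connected unit is treated. Such changes can cancel over the design while remaining large at the realized assignment.

For $K=1$, the weights can be improved. Let $N_m^t=A_m\cdot W$. Given a completion $a$, let $\bar a_m^t$ and $\bar a_m^c$ be the averages of $a_{nm}$ over the treated and the control units *outside* $\mathcal N_m$. Define
$$\widehat\tau_a=\frac1M\sum_m(\omega_m-1)Y_m,\qquad 
\omega_m=\rho_m(W)\Big\{1+\frac{N^t-N_m^t}{N^t+1}\,(\bar a_m^t-\bar a_m^c)\Big\}. \tag{2}$$
The choice $a=A$ gives $\widehat\tau$.

**Theorem 3 (Minimax risk of the $+K$ effect).** *For every graph:*

*(a) $R^{+K}\ge c\,(K^2\theta^2/N^2+\chi_K^2)$.*

*(b) Let $K=1$ and let $a$ attain $\theta$. Then $\mathbb E(\widehat\tau_a-\tau^{+1})=0$ and, for every $s\ge1$,*
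$$\sup_Y\mathbb E(\widehat\tau_a-\tau^{+1})^2\le C\big\{(s+r_s)\theta^2/N^2+r_s\chi_1^2\big\}.$$

*In particular, if no $s$ intervention units are all connected to the same $s$ outcome units, then, with constants depending only on $\eta$ and $s$,*
$$N^2R^{+1}\asymp\theta^2+\frac1{M^2}\sum_mN_m^2 .$$

**Special Case 2 (Two communities).** Take two disjoint copies of the polynomial graph and $K=1$. The vector equal to $\pm N^{-1/2}$ on the two copies gives $\sigma^2\ge d^2/N$. So $\widehat\tau$ has worst-case error at least $cd^2/N^3$. Centering each $A_m$ within its own copy and dividing by $1-1/q$ gives a completion showing $\theta^2\le Cd/N$. Since $\chi_1^2=d/N^3$ and $r_3\le56$, the weights (2) reduce the worst-case error by a factor of order $d$.

### 4.4 Comparing the two estimands

**Corollary 1 (Well-mixed graphs).** *On a $\kappa$-well mixed graph, with constants depending only on $\eta$ and $\kappa$,*
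$$R^{+K}\asymp\frac{K^2d}{N^3}+\frac{\min(1,Kd/N)^2}{M},\qquad R^K_{\rm stoch}\asymp\frac{K^2d^2}{N^3}.$$
*The estimator $\widehat\tau$ attains both orders. In particular, $R^{+1}/R^1_{\rm stoch}\asymp1/d+N/M$.*

**Special Case 3 (Complete clusters).** Split the intervention units into $N/d$ clusters of size $d$, each being the intervention set of equally many outcome units. Then
$$R^{+K}\asymp\min(1,Kd/N)^2\,d/N,$$
so $R^{+1}/R^1_{\rm stoch}\asymp d$, however large $M$ is.

**Remark 1.** For all graphs with constant degrees on each side, Theorems 1–3 with $s=d+1$ give
$$c/d\le R^{+1}/R^1_{\rm stoch}\le Cd.$$
Special Cases 1 and 3 attain the two extremes. An error bound for one estimand can therefore be wrong for the other by a factor of order $d$, in either direction.

## 5 Application to random bipartite graphs

Draw the sets $\mathcal N_m$ independently and uniformly among subsets of size $d$. The potential outcomes may be chosen after the graph is drawn.

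**Corollary 2 (Random graphs).** *For all sufficiently large $N$, each of the following holds with probability at least $0.9$ over the graph.*

*(a) Fix $\epsilon\in(0,1)$. If $d\le N^{1-\epsilon}$ and $(N\log N)/d\le M\le N^{1/\epsilon}$, then the graph is $\kappa$-well mixed, with $\kappa$ depending only on $\epsilon$.*

*(b) If $M=N$, $d=\lfloor\eta N/4\rfloor$ and $K=\lfloor\sqrt N\rfloor$, then*
$$\sup_Y\mathbb E(\widehat\tau-\tau^{+K})^2\le\frac{C\log N}{N},\qquad\text{whereas}\qquad R^K_{\rm stoch}\ge c .$$

The effect in (b) can be of constant order: for $Y_m=\operatorname{sign}(\rho_m-1)$, its expectation is at least $c$ by Lemma S.1. An average intervention unit here reaches a fixed share of all outcomes. This regime is excluded by the conditions under which Harshaw et al. (2023) and Lu et al. (2025) estimate all-or-none effects. Yet the $+K$ effect is estimable at a rate that, by Theorem 3, is optimal up to the logarithm.

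## 6 Discussion and directions for future research

The $+K$ effect was proposed because it describes the decision that a policy maker faces. Our results add a statistical reason to consider it: an experiment can measure this effect accurately while being unable to measure its average. In clustered graphs, or with few outcome units, the ordering reverses.

Some questions remain open. Our bounds for the $+K$ effect need not match on graphs with large complete bipartite subgraphs, or when $K\ge2$ and $\theta$ is much smaller than $\sigma$. We have not treated stratified designs or expansions beyond $N/\sqrt d$. The bounds are worst-case, and data-driven standard errors for $\widehat\tau-\tau^{+K}$ would be useful.

---

# Supplementary material

## A Proofs of theoretical results

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\langle f,g\rangle=\mathbb E f(W)g(W)$. The $j$th coordinate vector is $e_j$. Let $c_0=\mathbb E|\gamma|$ for a standard normal $\gamma$.

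### A.1 Moments under complete randomization

**Lemma S.1.** *Let $0\le k\le K$.*

*(a) Let $X=x\cdot W^k$, and let $\tilde x$ be $x$ with its mean subtracted. Then*
$$c\|\tilde x\|^2\le\operatorname{Var}X\le\|\tilde x\|^2,\qquad \mathbb E(X-\mathbb EX)^4\le4\|\tilde x\|^4,\qquad \|X\|_2\le C\|X\|_1.$$

*(b) Under $\pi_m^k$, $\|\pi_m^K/\pi_m^k-1\|_2\le CK\sqrt{N_m}/N\le C$. Also, $\|\rho_m(W)-1\|_1\ge cK\sqrt{N_m}/N$.*

***Proof.*** (a) With $u=N^t+k$, the variance is $u(N-u)\|\tilde x\|^2/\{N(N-1)\}$.

By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The fourth central moment is therefore at most $\sum_n\tilde x_n^4+3\|\tilde x\|^4$. Hence $\|X\|_4\le C\|X\|_2$, and the last claim follows from $\|X\|_2^2\le\|X\|_1^{2/3}\|X\|_4^{4/3}$.

(b) Reveal the treatments in $\mathcal N_m$ one at a time. Under $\pi^k_m$, at each step the unrevealed units of $\mathcal N$ include $u$ treated and $u'$ controls, with $u,u'\ge\eta N/4$. The next unit is treated with probability $u/(u+u')$ under $\pi_m^k$, and $(u+K-k)/(u+u')$ under $\pi_m^K$. The one-step likelihood ratio has conditional second moment $1+(K-k)^2/(uu')$. As $K^2N_m\le N^2$, the full ratio has second moment at most
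$$\{1+16K^2/(\eta N)^2\}^{N_m}\le1+CK^2N_m/N^2.$$

For the lower bound, take $X=A_m\cdot W$. Hölder's inequality gives
$$KN_m/N=\mathbb E[(\rho_m-1)(X-\mathbb EX)]\le\|\rho_m-1\|_1^{1/2}\|\rho_m-1\|_2^{1/2}\sqrt{2N_m}.$$
Now substitute the upper bound on $\|\rho_m-1\|_2$. ∎

### A.2 Inequalities based on swapping treatments

For an unordered pair $I$ of intervention units, let $w^I$ be $w$ with their treatments swapped, and set $P_If(w)=\{f(w)-f(w^I)\}/2$. Each $P_I$ is an orthogonal projection, and projections for disjoint pairs commute. Put $L=\lfloor N/2\rfloor$, $Q=\binom N2$ and $\beta=L/Q\ge1/N$. Define
$$\overline D=\beta\sum_IP_I,\qquad \mathcal E(f)=\langle f,\overline Df\rangle=\beta\sum_I\|P_If\|_2^2 .$$
The operator $\overline D$ commutes with all permutations of the units. Its kernel consists of the constants, so it is invertible on functions with mean zero.

The first inequality is of the type studied by Barthe et al. (2011).

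**Lemma S.2.** *If each $f_m$ has mean zero and depends only on $W_{\mathcal N_m}$, then for some probability distribution $\nu$ on $\mathcal N$,*
$$\Big\|\sum_mf_m\Big\|_2\le\sum_m\|f_m\|_2\sqrt{2\nu(\mathcal N_m)}.$$

***Proof.*** Assume $F=\sum_mf_m\ne0$. The numbers $v_I=\beta\|P_I\overline D^{-1/2}F\|_2^2/\|F\|_2^2$ sum to one. Put $\nu_n=\frac12\sum_{I\ni n}v_I$.

If $I$ misses $\mathcal N_m$, then $P_I\overline D^{-1/2}f_m=\overline D^{-1/2}P_If_m=0$. By Cauchy–Schwarz,
$$\langle F,f_m\rangle=\beta\sum_{I\cap\mathcal N_m\ne\emptyset}\langle P_I\overline D^{-1/2}F,P_I\overline D^{-1/2}f_m\rangle\le\|F\|_2\sqrt{2\nu(\mathcal N_m)}\,\|f_m\|_2.$$
Sum over $m$ and divide by $\|F\|_2$. ∎

The next lemma is the main tool for the $+K$ effect. It uses a decomposition in the style of Efron and Stein (1981) along a random matching. Low-order terms are controlled through their correlations with test functions. Each high-order term involves few outcome units.

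**Lemma S.3.** *Let $Z=M^{-1}\sum_mZ_m$ be a function of $W$. Suppose that:*

*(i) $P_IP_{I'}Z_m=0$ whenever $I$ and $I'$ are disjoint and both miss $\mathcal N_m$;*

*(ii) $|\langle f,Z\rangle|\le\Gamma\,\mathcal E(f)^{1/2}$ for all $f$.*

*Then, for every $s\ge1$,*
$$\|Z\|_2^2\le Cs\Gamma^2+\frac{r_s}{M^2}\sum_m\|Z_m\|_2^2 .$$

***Proof.*** Draw disjoint pairs $I_1,\dots,I_L$ uniformly at random, and write $\mathbb E'$ for expectation over this draw. Let $D=\sum_iP_{I_i}$, so that $\mathbb E'D=\overline D$.

*Step 1: fluctuations of $D$.* Since $1\{I\cap I'=\emptyset\}=1-|I\cap I'|+1\{I=I'\}$, for any $g$ we have
$$\sum_{I\cap I'=\emptyset}\langle P_Ig,P_{I'}g\rangle=\Big\|\sum_IP_Ig\Big\|_2^2-\sum_n\Big\|\sum_{I\ni n}P_Ig\Big\|_2^2+\sum_I\|P_Ig\|_2^2 .$$
The left side has $QQ'$ terms, where $Q'=\binom{N-2}2$. Dropping the negative term on the right gives
$$\mathbb E'\|Dg\|_2^2\le\mathcal E(g)+\frac{(L-1)Q}{LQ'}\|\overline Dg\|_2^2+\frac{L-1}{Q'}\mathcal E(g).$$
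Assumption 2 implies $N\ge8$, so $Q/Q'\le1+C/N$. Also $\|\overline Dg\|_2^2\le L\,\mathcal E(g)$. Therefore
$$\mathbb E'\|(D-\overline D)g\|_2^2=\mathbb E'\|Dg\|_2^2-\|\overline Dg\|_2^2\le C\mathcal E(g). \tag{S.1}$$

*Step 2: low-order terms.* For $S\subset\{1,\dots,L\}$, let
$$\Pi_S=\prod_{i\in S}P_{I_i}\prod_{i\notin S}(1-P_{I_i}).$$
These are mutually orthogonal projections that sum to the identity, and $D=\sum_S|S|\,\Pi_S$. Put $\Pi=\sum_{|S|\le s}\Pi_S$.

By (ii), $Z$ has mean zero, so we can set $g=\overline D^{-1}Z$. Then $\mathcal E(g)=\langle g,Z\rangle\le\Gamma\mathcal E(g)^{1/2}$, and hence $\mathcal E(g)\le\Gamma^2$. From $Z=Dg+(\overline D-D)g$,
$$\|\Pi Z\|_2^2\le2s\langle g,Dg\rangle+2\|(D-\overline D)g\|_2^2 .$$
By (S.1), $\mathbb E'\|\Pi Z\|_2^2\le Cs\Gamma^2$.

*Step 3: high-order terms.* If $|S|>s$, fix $s+1$ of the pairs indexed by $S$. By (i), $\Pi_SZ_m\ne0$ requires $\mathcal N_m$ to meet at least $s$ of them. At most $r_s$ outcome units do so. Thus
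$$\|\Pi_SZ\|_2^2\le r_sM^{-2}\sum_m\|\Pi_SZ_m\|_2^2.$$
Sum over $|S|>s$, add $\|\Pi Z\|_2^2$, and apply $\mathbb E'$. ∎

To verify (ii), define for a function $f$ of $W$
$$f_k(w)=\mathbb E[f(W)\mid W^k=w],\qquad 
\phi^k_j=\begin{cases}f_{k-1}(W^k-e_j)-f_k(W^k),&W_j^k=1,\\0,&W^k_j=0.\end{cases}$$

**Lemma S.4.** *For $1\le k\le K$, we have $\sum_j\phi_j^k=0$ and $\mathbb E\|\phi^k\|^2\le C\mathcal E(f)$.*

***Proof.*** Run backwards, the chain $W^k$ returns a uniformly chosen treated unit to control. So $f_k(w)$ is the average of $f_{k-1}(w-e_j)$ over treated $j$, which gives the first claim.

With $u=N^t+k$, it also gives
$$\|\phi^k\|^2=\frac1u\sum_{\{i,j\}:\,W_i^k=W_j^k=1}\{f_{k-1}(W^k-e_i)-f_{k-1}(W^k-e_j)\}^2 .$$
The two arguments differ by the swap $\{i,j\}$. Since $\binom N{u-1}/\binom Nu=u/(N-u+1)$,
$$\mathbb E\|\phi^k\|^2=\frac2{N-u+1}\sum_I\|P_If_{k-1}(W^{k-1})\|_2^2 .$$
By symmetry, $P_If_{k-1}=(P_If)_{k-1}$. Jensen's inequality bounds its norm by $\|P_If\|_2$. Finally, $N-u+1\ge\eta N/2$. ∎

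### A.3 A lower bound for all estimators

We use signs of Gaussian variables, as in the rounding argument of Nesterov (1998). For centered jointly Gaussian $G$ and $U$,
$$\mathbb E[\operatorname{sign}(G)U]=c_0\operatorname{Cov}(G,U)/\sqrt{\operatorname{Var}G}, \tag{S.2}$$
with both sides read as zero if $G=0$.

**Lemma S.5.** *Let $G_m(w)$ and $U(w)$ form a centered Gaussian family independent of $W$. Suppose that $G_m(w)$ depends on $w$ only through $w_{\mathcal N_m}$, and that $\operatorname{Cov}(G_m(w),U(w))=0$ for all $m$ and $w$. Set*
$$Y_m(w)=\varepsilon_m(w_{\mathcal N_m})\operatorname{sign}G_m(w)$$
*for deterministic $\varepsilon_m\in[-1,1]$. Then the minimax risk $R$ of either estimand $\tau$ satisfies*
$$\sqrt R\ge\mathbb E[\tau\,U(W)]/\|U(W)\|_2.$$

***Proof.*** We may restrict estimators to $[-2,2]$. Given $W$, the variable $U(W)$ has mean zero and is independent of the observed outcomes. So $\mathbb E[\tau U(W)]=\mathbb E[(\tau-\widetilde\tau)U(W)]$ for every estimator $\widetilde\tau$. Apply Cauchy–Schwarz, and bound the average risk by the worst-case risk. ∎

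### A.4 The stochastic effect

***Proof of Theorem 1.*** The estimator is unbiased because $\rho_m$ is a likelihood ratio. For the upper bound, apply Lemma S.2 to the centered variables $(\rho_m-1)Y_m$. Their norms are at most $CK\sqrt{N_m}/N$ by Lemma S.1.

For the lower bound, let $\nu$ attain $\psi$, and let $\gamma_{n,0},\gamma_{n,1}$, $n\in\mathcal N$, be independent standard normals. In Lemma S.5 take
$$G_m(w)=\sum_{n\in\mathcal N_m}\sqrt{\nu_n}\,\gamma_{n,w_n},\qquad U(w)=\sum_n\sqrt{\nu_n}\,\gamma_{n,1-w_n},\qquad\varepsilon_m=\operatorname{sign}(\rho_m-1).$$
Then $\|U(W)\|_2=1$, $\operatorname{Var}G_m(w)=\nu(\mathcal N_m)$, and
$$\operatorname{Cov}(G_m(w'),U(w))=\sum_{n\in\mathcal N_m}\nu_n1\{w'_n\ne w_n\}.$$
This vanishes at $w'=w$. For each fixed $w'$, its average over $w=W$ is at least $\eta\,\nu(\mathcal N_m)$.

Now $\tau^K_{\rm stoch}=M^{-1}\sum_m\sum_{w'}\Pr(W=w')\{\rho_m(w')-1\}Y_m(w')$. By (S.2) and Lemma S.1,
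$$\mathbb E[\tau^K_{\rm stoch}U(W)]\ge\frac{c_0\eta}M\sum_m\|\rho_m-1\|_1\sqrt{\nu(\mathcal N_m)}\ge cK\psi/N.\qquad∎$$

### A.5 The $+K$ effect

***Proof of Theorem 2.*** *Upper bound.* The error $Z=\widehat\tau-\tau^{+K}$ is the average of
$$Z_m=\rho_m(W)Y_m(W)-\mathbb E[Y_m(W^K)\mid W].$$
Each $Z_m$ has mean zero and depends only on $W_{\mathcal N_m}$, so condition (i) of Lemma S.3 holds. Given $W$, the added units meet $\mathcal N_m$ with probability at most $KN_m/N^c$. Hence
$$\|Z_m\|_2\le\|\rho_m-1\|_2+2\min(1,KN_m/N^c)\le C\min(1,KN_m/N). \tag{S.3}$$

For condition (ii), fix $f$ and $m$, and put
$$\alpha_k=\sum_z\pi_m^K(z)\,Y_m(z)\,\mathbb E[f_k(W^k)\mid W^k_{\mathcal N_m}=z].$$
Then $\langle f,Z_m\rangle=\alpha_0-\alpha_K$.

Condition on $W^k_{\mathcal N_m}=z$, and return to control a uniformly chosen treated unit *outside* $\mathcal N_m$. The result has the law of $W^{k-1}$ given $W^{k-1}_{\mathcal N_m}=z$. With $H_{mk}=(\pi_m^K/\pi_m^k)Y_m$, evaluated at $W^k$, it follows that
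$$\alpha_{k-1}-\alpha_k=\mathbb E\Big[H_{mk}\frac{\sum_{j\notin\mathcal N_m}\phi_j^k}{N^t+k-A_m\cdot W^k}\Big]=-\mathbb E\Big[H_{mk}\frac{A_m\cdot\phi^k}{N^t+k-A_m\cdot W^k}\Big].$$
The denominator is at least $\eta N/2$, and $\|H_{mk}\|_2\le C$ by Lemma S.1. Therefore
$$|\langle f,Z\rangle|\le\frac CN\sum_{k=1}^K\frac1M\sum_m\|A_m\cdot\phi^k\|_2 .$$

Let $\xi$ be a centered Gaussian vector with covariance $\mathbb E[\phi^k(\phi^k)^\top]$. Its entries sum to zero almost surely. By the definition of $\sigma$ and Lemma S.4,
$$\frac1M\sum_m\|A_m\cdot\phi^k\|_2=\frac1{c_0M}\,\mathbb E\sum_m|A_m\cdot\xi|\le\frac\sigma{c_0}\mathbb E\|\xi\|\le C\sigma\,\mathcal E(f)^{1/2}.$$
So (ii) holds with $\Gamma=CK\sigma/N$. Lemma S.3 and (S.3) give the upper bound.

*Spectral bound.* Let $|S|\le2s+2\le4s$, and let $x$ be the centered indicator of $S$, so that $\|x\|^2\le4s$. If $|\mathcal N_m\cap S|\ge s$, then $A_m\cdot x\ge s-4sd/N\ge s/2$. Hence $r_s\le16\lambda^2/s$. Now take $s=\lceil N/K\rceil$, and use $\sigma^2\le\lambda^2/M$ and $\chi_K^2\le1/M$.

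*Lower bound.* Let $x$ attain $\sigma$, and take the constant outcomes $Y_m\equiv\operatorname{sign}(A_m\cdot x)$. Then $\tau^{+K}=0$. For $f=x\cdot W$ we have $\|f\|_2\le1$ and
$$\mathbb E[f\mid W_{\mathcal N_m}]=\sum_{n\in\mathcal N_m}x_nW_n-\frac{A_m\cdot x}{N-N_m}(N^t-A_m\cdot W).$$
Since $\mathbb E[(\rho_m-1)W_n]=K/N$ for $n\in\mathcal N_m$, we get
$$\mathbb E[(\rho_m-1)f]=\frac{K\,A_m\cdot x}{N-N_m}.$$
Thus $\|\widehat\tau\|_2\ge\langle f,\widehat\tau\rangle\ge K\sigma/N$. The lower bound $c\chi_K^2$ follows from Theorem 3(a), whose proof does not use Theorem 2. ∎

***Proof of Theorem 3(a).*** We bound $R^{+K}$ below by each term separately.

*The term $\chi_K^2$.* Choose $S_m\subset\mathcal N_m$ of size $\min(N_m,\lfloor N/(2K)\rfloor)$. Let $b_m(w)\in\{0,1\}$ be the parity of the number treated in $S_m$. With independent standard normals $\gamma_{m,0},\gamma_{m,1}$ and a unit vector $y\in\mathbb R^M$, take in Lemma S.5
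$$G_m(w)=\gamma_{m,b_m(w)},\qquad U(w)=\sum_my_m\gamma_{m,1-b_m(w)},\qquad\varepsilon_m=1.$$
Then $\|U(W)\|_2=1$ and
$$\mathbb E[\tau^{+K}U(W)]=\frac{c_0}M\sum_my_m\Pr\{b_m(W^K)\ne b_m(W)\}.$$

Marginally, the added units form a uniform $K$-subset of $\mathcal N$. The number $J$ of them in $S_m$ has mean $\mu\in[\min(KN_m/N,1/4),\,1/2]$. Hence
$$\Pr(J=1)\ge\mathbb EJ-\mathbb EJ(J-1)\ge\mu-\mu^2\ge\tfrac18\min(1,KN_m/N).$$
Optimizing over $y$ gives $R^{+K}\ge c\chi_K^2$.

*The term $K^2\theta^2/N^2$.* Equip $N\times M$ matrices with the norm $\max\{x^\top ay:\|x\|\le1,\ y\in\{\pm1\}^M\}$. Then $M\theta$ is the distance from $A$ to the subspace of matrices that vanish on the edges. The dual unit ball is the convex hull of the matrices $xy^\top$. By finite-dimensional duality, there is a convex combination
$$B=\sum_{i\ge1}p_i\,x^i(y^i)^\top,\qquad\|x^i\|\le1,\quad y^i\in\{\pm1\}^M,$$
that vanishes off the edges and satisfies $\sum_{n,m}B_{nm}=M\theta$. Its columns have $\|B_m\|\le1$.

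Put $\ell_m(w)=B_m\cdot(w-\mathbb EW)$, which depends only on $w_{\mathcal N_m}$. With independent standard normals $\gamma_0,\gamma_1,\dots$, take
$$G_m(w)=\gamma_0\ell_m(w)+\sum_{i\ge1}\sqrt{p_i}\,y_m^i\gamma_i,\qquad 
U(w)=\gamma_0-\sum_{i\ge1}\sqrt{p_i}\,\{x^i\cdot(w-\mathbb EW)\}\gamma_i,$$
and $\varepsilon_m=\operatorname{sign}(B_m\cdot w)$. Then
$$\operatorname{Cov}(G_m(w'),U(w))=\ell_m(w')-\ell_m(w),\qquad \operatorname{Var}G_m(w)=1+\ell_m(w)^2.$$
So Lemma S.5 applies, and $\|U(W)\|_2^2\le2$ by Lemma S.1.

Write $X_m=B_m\cdot W^K$ and $V_m=\{1+\ell_m(W^K)^2\}^{1/2}$. Given $W^K$, each treated unit is among the added ones with probability $K/(N^t+K)$. By (S.2),
$$\mathbb E[\tau^{+K}U(W)]=\frac{c_0K}{(N^t+K)M}\sum_m\mathbb E\frac{|X_m|}{V_m}.$$
Lemma S.1 gives $\mathbb EV_m^2\le2+K^2d/N^2\le3$ and $\|X_m\|_2\le C\|X_m\|_1$. By Cauchy–Schwarz,
$$\|X_m\|_1^2\le\mathbb E(|X_m|/V_m)\,\|X_m\|_2\,\|V_m\|_2.$$
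Therefore
$$\mathbb E\frac{|X_m|}{V_m}\ge c\|X_m\|_1\ge c\,\frac{N^t+K}N\sum_nB_{nm}.$$
Summing over $m$ gives $\mathbb E[\tau^{+K}U(W)]\ge cK\theta/N$. ∎

***Proof of Theorem 3(b).*** For an assignment $v$ with $N^t+1$ treated units, and a unit $j$ treated in $v$, put
$$h_{jm}(v)=\frac1{N^t+1}\Big\{1-a_{jm}+(1-A_{jm})\frac{a_m\cdot v}{N^t+1-A_m\cdot v}\Big\}.$$
These numbers vanish for $j\in\mathcal N_m$, and they sum to one over treated $j$.

Let $u$ and $u'$ count the treated and control units of $W$ outside $\mathcal N_m$. Counting assignments gives $\rho_m=u'(N^t+1)/\{N^c(u+1)\}$. For a control $j\notin\mathcal N_m$, we have $a_m\cdot(W+e_j)=N_m^t+u\bar a_m^t+a_{jm}$. Consequently,
$$\frac{N^t+1}{N^c}\sum_{j:W_j=0}h_{jm}(W+e_j)=\frac{u'\{N^t+1+u(\bar a_m^t-\bar a_m^c)\}}{N^c(u+1)}=\omega_m .$$
Treating a unit outside $\mathcal N_m$ leaves $Y_m$ unchanged. Conditioning on $W^1$ therefore gives, for any $f$,
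$$\langle f,\omega_mY_m\rangle=\mathbb E\Big[Y_m(W^1)\sum_{j:W_j^1=1}h_{jm}(W^1)f(W^1-e_j)\Big].$$

Let $Z_m=\omega_mY_m-\mathbb E[Y_m(W^1)\mid W]$, whose average is $Z=\widehat\tau_a-\tau^{+1}$. Subtract $\mathbb E[Y_m(W^1)f_1(W^1)]$ from the last display and use $\sum_j\phi^1_j=0$:
$$\langle f,Z_m\rangle=-\frac1{N^t+1}\mathbb E\Big[Y_m(W^1)\Big\{a_m\cdot\phi^1+\frac{(A_m\cdot\phi^1)(a_m\cdot W^1)}{N^t+1-A_m\cdot W^1}\Big\}\Big].$$
We have the pointwise bounds
$$\frac1M\sum_m|a_m\cdot\phi^1|\le\theta\|\phi^1\|,\qquad |A_m\cdot\phi^1|\le\sqrt N\|\phi^1\|,\qquad\frac1M\sum_m|a_m\cdot W^1|\le\theta\sqrt N.$$
With Lemma S.4, they yield $|\langle f,Z\rangle|\le C(\theta/N)\mathcal E(f)^{1/2}$. This is condition (ii) of Lemma S.3, and $f=1$ gives unbiasedness. For fixed $W_{\mathcal N_m}$, the variable $Z_m$ is affine in the other treatments, so condition (i) also holds.

It remains to bound $\|Z_m\|_2$. Given $W_{\mathcal N_m}$, the difference $\bar a_m^t-\bar a_m^c$ has mean zero and variance at most
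$$\Big(\frac1u+\frac1{u'}\Big)\frac{\|a_m\|^2}{u+u'-1}\le \frac{C\|a_m\|^2}{N^2}.$$
Since $\rho_m\le C$ when $K=1$, (S.3) gives $\|Z_m\|_2\le C(N_m+\|a_m\|)/N$. Averaging $\|ay\|^2$ over sign vectors $y$ shows that $\sum_m\|a_m\|^2\le M^2\theta^2$. Lemma S.3 completes the proof. ∎

### A.6 Particular graphs

***Proof of (1).*** For a completion $a$ and $\xi\sim N(0,\mathrm{Id}/N)$,
$$\mathbb E|a_m\cdot\xi|=c_0\|a_m\|/\sqrt N\ge c_0\sqrt{N_m/N},\qquad\mathbb E\|\xi\|\le1.$$
This gives the first inequality. For the second, use $a_{nm}=(A_{nm}-N_m/N)/(1-N_m/N)$ and $N_m/N\le1/8$. The third is Cauchy–Schwarz with $\nu_n=x_n^2$. ∎

***Proof of Corollary 1.*** Uniform $\nu$ gives $\psi^2\ge d^2/N$. Jensen's inequality gives
$$\psi^2\le\max_\nu\frac dM\sum_m\nu(\mathcal N_m)\le\kappa d^2/N.$$
Theorem 1 now gives $R^K_{\rm stoch}$.

The lower bound on $R^{+K}$ follows from Theorem 3(a) and (1). The upper bound follows from Theorem 2, because $K^2d/N^2\le\min(1,Kd/N)^2$. ∎

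***Proof for Special Case 3.*** Lemma S.2 and (S.3) give the upper bound, since $M^{-1}\sum_m\nu(\mathcal N_m)=d/N$ for every $\nu$. For the lower bound, restrict to potential outcomes that are equal within each cluster. This is the problem with $N/d$ outcome units, to which Theorem 3(a) applies. ∎

***Proof of Corollary 2.*** Let $T$ be the set of unit vectors with zero sum. For $x\in T$,
$$\mathbb E(A_m\cdot x)^2=\frac{d(N-d)}{N(N-1)}\le \frac dN.$$
With independent random signs $\zeta_m$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{x\in T}\Big|\sum_m\big(|A_m\cdot x|-\mathbb E|A_m\cdot x|\big)\Big|\le4\,\mathbb E\Big\|\sum_m\zeta_mA_m\Big\|\le4\sqrt{Md}.$$
Thus $\mathbb E\sigma\le\sqrt{d/N}+4\sqrt{d/M}$. By Markov's inequality, with probability at least $0.95$, $\sigma^2$ is at most an absolute constant times $d/N+d/M$.

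A given set of $2s+2$ units has at least $s$ members in $\mathcal N_m$ with probability at most $4^{s+1}(d/N)^s$. For $N\ge2s+2$, a union bound gives
$$\Pr(r_s>r)\le N^{2s+2}\big\{M\,4^{s+1}(d/N)^s\big\}^{r+1}. \tag{S.4}$$

(a) Take $s=\lceil2/\epsilon^2\rceil$ and $r=2s+2$. Then $M(d/N)^s\le1/N$, so (S.4) tends to zero. The degree of each intervention unit is binomial with mean $\mu=Md/N\ge\log N$. By the Chernoff bound, it exceeds $6\mu$ with probability at most $2^{-6\mu}\le N^{-4}$. A union bound then verifies all conditions of Definition 3.

(b) Take $s=\lceil2\log_2(4N)\rceil$ and $r=\lceil10\log_2N\rceil$. As $d/N\le1/8$, the term in braces in (S.4) is at most $2^{-s/2}$, so (S.4) is at most $N^{-s}$. With probability at least $0.9$ we thus have $\sigma\le C$ and $s,r_s\le C\log N$, and Theorem 2 gives the upper bound. Finally, $\psi^2\ge d^2/N$, so Theorem 1 gives $R^K_{\rm stoch}\ge cK^2d^2/N^3\ge c$. ∎
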